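\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{rem}{Remark}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\br}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}
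\title{Message Passing with the Past as Side Information Is Nearly Bayes-Optimal for Finite-Horizon Tracking with Any Measurement Matrix of Bounded Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with side information (AMP-SI) was designed for tasks such as channel tracking, where a changing signal is measured repeatedly through a structured matrix. Its guarantees require a random matrix, and even then message passing can be far from Bayes-optimal. We show that exact side information about the past removes both obstacles for a broader class of message passing schemes. The signal $\x(t)$ has $n$ independent and identically distributed entries, each a stationary continuous-time process whose increments satisfy a moment condition. It is observed in white Gaussian noise, over a fixed time window, through an arbitrary fixed matrix $\A$ of bounded operator norm. For Markov signals, the side information need only be the initial state. We prove that a number of multiplications by $\A$ and $\A^T$ that depends on neither $n$ nor $\A$, combined with entrywise denoisers, estimates the current value of $\A\x(t)$ to within $\epsilon n$ of the Bayes mean square error. If the entries have an exponential moment, the signal itself is estimated at each time in the window to within $\epsilon n$ of the Bayes error at a signal-to-noise ratio lower by any prescribed fraction. The proof uses compactness and gives no explicit bound on the number of multiplications.
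\end{abstract}

\section{Introduction}
We study the tracking of a signal $\x(t)\in\R^n$ from the linear measurements
\begin{equation}\label{eq:model}
d\y(t)=\A\x(t)\,dt+d\w(t),\qquad 0\le t\le T.
\end{equation}
Here $\A\in\R^{m\times n}$ is known, $\w$ is a standard Brownian motion in $\R^m$, and the noise level has been absorbed into $\A$. We allow $m<n$. The entries of $\x(t)$ evolve independently, but the measurements couple them. Even for binary Markov entries, the optimal recursive filter propagates a distribution on $2^n$ states.

For a static signal, approximate message passing (AMP)~\cite{DMM} replaces such computations by matrix--vector products and scalar denoising. When $\A$ has independent and identically distributed (i.i.d.) Gaussian entries, state evolution gives the error of AMP~\cite{BM}, and the Bayes error is also known~\cite{RP,BKMMZ}. The two differ in a so-called hard phase, and no first-order method with a bounded number of iterations closes the gap~\cite{CMW}.

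\textbf{Message Passing with Side Information (SI):}
Ma \emph{et al.}~\cite{Ma} introduced AMP-SI, in which the denoiser is a conditional mean given both the pseudo-data and the SI. Their main application is a sparse channel that changes over time. The matrix is the Toeplitz matrix of a pilot sequence, and the SI comes from the channel's past. They also raised the question of Bayes-optimality. Liu, Rush and Baron~\cite{LRB} proved state evolution for AMP-SI when $\A$ is i.i.d.\ Gaussian and independent of the SI.

Two questions about the application remain. Can anything be guaranteed for a structured matrix that is used again and again? Can SI from the past make message passing competitive with the optimal filter? We answer both positively when the past is known exactly and the horizon is fixed. Apart from being fixed in advance, the matrix need only have bounded operator norm.

\textbf{Related Work:}
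Ziniel and Schniter~\cite{ZS} developed AMP for time-varying signals, and Vaswani and Zhan~\cite{VZ} survey recursive sparse recovery. State evolution extends to rotationally invariant matrices~\cite{VAMP} and to matrices with independent non-Gaussian entries (see~\cite{LWF}), but these results still use randomness in the matrix. For nonlinear filtering on graphs, Rebeschini and van Handel~\cite{RvH} obtained dimension-free error bounds. Their bounds are uniform in time, which ours are not. They require local interactions and sufficiently strong mixing, whereas we allow dense matrices and any fixed signal-to-noise ratio (SNR).

The closest idea is spatial coupling~\cite{KRU,KMSSZ,DJM}. There, a known boundary lets message passing reach an information-theoretic threshold on a specially designed random ensemble. Proofs such as~\cite{DJM,YJNP} shift a state evolution profile and compare potentials. We borrow the shift. Time plays the role of the coupling direction, and the known past plays the role of the boundary. The new difficulty is that an arbitrary matrix has no state evolution and no potential.

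Several other ingredients have precedents. Removing one coordinate to decouple it from its noise is the cavity method, as in~\cite{OW}. Randomly perturbing an input to measure a response is used for the Onsager term in~\cite{MMB}. Comparing an algorithm with the optimum through one information quantity follows the area theorem~\cite{MMU}. Our limit of a sequence of matrices is in the spirit of action convergence~\cite{BS}.

\textbf{Contribution and Outline:}
We consider i.i.d.\ stationary entries with regular increments, a known past and a fixed horizon. We prove that a finite list of message passing schemes contains a nearly optimal filter for $\A\x(T)$ for every matrix of bounded norm, in every dimension. Under an exponential moment and an arbitrarily small loss in SNR, the same holds for filtering and smoothing of $\x$ itself.

The proof estimates, in two ways, the information that $\y$ carries about the first $h$ units of time. To first order in $h$, it is at most $h/2$ times the Bayes error at time $T$. We show that it is also at least $h/2$ times the best error of message passing.

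Section~\ref{sec:main} states the results and Section~\ref{sec:ex} gives examples. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems, with three auxiliary lemmas proved in Appendix~\ref{app}.

\textbf{Notation:}
Vectors and matrices are bold. We write $\ba_i$ for the $i$th column of $\A$, and set $\alpha_i=\|\ba_i\|$ and $\Q=\A^T\A$. The symbol $\|\cdot\|$ denotes the Euclidean norm, the operator norm, or the $L^2$ norm of a function of time. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm. Mutual information $I(\cdot\,;\cdot\mid\cdot)$ is in nats.

\section{Main Results}\label{sec:main}
Let $(S(t))_{t\in\R}$ be a stationary c\`adl\`ag process in a Polish space, and let $X(t)$ be a fixed real measurable function of $S(t)$. Write $H_t=(S(u))_{u\le t}$ for the history. Entry $i$ has its own state process $S_i$, signal $x_i$ and history $H_{t,i}$. The SI is
\[
\widetilde\x=\bH_0,\qquad\text{where }\bH_t=(H_{t,1},\dots,H_{t,n}).
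\]
The Bayes estimate is $\bar\x(t)=\E[\x(t)\mid\widetilde\x,\y]$, where $\y$ denotes the whole record on $[0,T]$. Its errors are
\[
M_\A(t)=\frac1n\E\|\x(t)-\bar\x(t)\|^2,\qquad
J_\A(t)=\frac1n\E\|\A(\x(t)-\bar\x(t))\|^2 .
\]
The case $t=T$ is filtering, and $t<T$ is smoothing.

\begin{definition}\label{def:scheme}
A \emph{message passing scheme} is a finite sequence of instructions, not depending on $m$, $n$ or $\A$, that produces vectors $\bv^1,\dots,\bv^K\in\R^n$. Each $\bv^k$ is one of the following:
\begin{itemize}
\item[(a)] the matched filter output $\A^T\int_0^T\phi\,d\y$, for some $\phi\in L^2[0,T]$;
\item[(b)] the vector $(\alpha_i)_i$, or $(\psi(\widetilde x_i))_i$ for a measurable $\psi$ with finitely many values;
\item[(c)] independent randomness: a vector with i.i.d.\ entries uniform on some $\{1,\dots,L\}$, or $\A^T\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian;
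\item[(d)] $\Q\bv^j$ for some $j<k$;
\item[(e)] $(\eta(v^1_i,\dots,v^{k-1}_i))_i$ for a Lipschitz denoiser $\eta$.
\end{itemize}
We use one symbol, such as $\f$, for a scheme and for its output $\bv^K$.
\end{definition}

Given the column norms and the integrals in (a), a scheme uses at most $2K$ products with $\A$ or $\A^T$ and $O(n)$ evaluations of fixed scalar functions. Separable AMP-SI with Lipschitz denoisers, quantized SI and precomputed Onsager coefficients is an example. If $S$ is Markov, the initial states can replace the histories. Indeed, sampling a past given $S_i(0)$ preserves its joint law with the future.

\subsection{Filtering the measured signal}

\begin{theorem}\label{thm:filter}
Fix $B,T<\infty$ and assume the following.
\begin{itemize}
\item[\textbf{(A1)}] The matrix $\A$ is deterministic and $\|\A\|\le B$.
\item[\textbf{(A2)}] The processes $S_1,\dots,S_n$ are i.i.d.\ copies of $S$, independent of $\w$, and $\rho=\mathrm{Var}(X(0))<\infty$.
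\item[\textbf{(A3)}] As $h\downarrow0$, the increment $D_h=X(h)-X(0)$ satisfies
\[
\|\E[D_h\mid H_0]\|_2=o(\sqrt h),\qquad \|\E[D_h^2\mid H_0]\|_2=O(h),\qquad \E D_h^4=O(h).
\]
\end{itemize}
For every $\epsilon>0$ there is a finite list $\mathcal L$ of schemes, depending only on the law of $(S,X)$ and on $B,T,\epsilon$, such that for all $m$, $n$ and $\A$,
\begin{equation}\label{eq:main1}
\min_{\f\in\mathcal L}\frac1n\E\|\A(\x(T)-\f)\|^2\le J_\A(T)+\epsilon .
\end{equation}
\end{theorem}

Section~\ref{sec:proof1} contains the proof. Assumption \textbf{(A3)} allows diffusion and jumps at unpredictable times. Choosing a scheme from the list also takes only a bounded number of matrix--vector products, provided that the signal model can be sampled.

\begin{lemma}\label{lem:select}
Assume \textbf{(A1)}--\textbf{(A2)}. Fix a finite list of schemes, a time $t$ and $\epsilon>0$. Let the loss be $\|\x(t)-\f\|^2/n$ or $\|\A(\x(t)-\f)\|^2/n$. There is a number of simulated trials, independent of $m$, $n$ and $\A$, such that the scheme with the least empirical loss has expected risk within $\epsilon$ of the best in the list.
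\end{lemma}

The examples in~\cite{LRB} use SI equal to the signal plus white Gaussian noise. A stream of such SI, at any SNR $\lambda>0$, amounts to appending the rows $\sqrt\lambda\,\mathbf I$ to $\A$. Theorem~\ref{thm:filter} then controls the full error.

\begin{corollary}\label{cor:full}
Under \textbf{(A1)}--\textbf{(A3)}, if $\Q\succeq\lambda\mathbf I$, the minimizer in \eqref{eq:main1} satisfies
$\frac1n\E\|\x(T)-\f\|^2\le M_\A(T)+\epsilon/\lambda$.
\end{corollary}
\begin{proof}
By orthogonality, the two excess risks are $\E\|\A(\f-\bar\x(T))\|^2/n$ and $\E\|\f-\bar\x(T)\|^2/n$.
\end{proof}

\subsection{Filtering and smoothing the whole signal}
When $m<n$, the loss in \eqref{eq:main1} ignores the null space of $\A$. The next theorem covers that space, and earlier times as well.

\begin{theorem}\label{thm:signal}
Assume \textbf{(A1)}--\textbf{(A3)} and
\begin{itemize}
\item[\textbf{(A4)}] $\E e^{c|X(0)|}<\infty$ for some $c>0$.
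\end{itemize}
For every $\epsilon>0$ and $\beta\in(0,1)$ there is a finite list $\mathcal L$ of schemes, depending only on the law of $(S,X)$ and on $B,T,\epsilon,\beta$, such that for all $m$, $n$, $\A$ and $t\in[0,T]$,
\begin{equation}\label{eq:main2}
\min_{\f\in\mathcal L}\frac1n\E\|\x(t)-\f\|^2\le M_{\sqrt{1-\beta}\,\A}(t)+\epsilon .
\end{equation}
\end{theorem}

Section~\ref{sec:proof2} contains the proof. The benchmark in \eqref{eq:main2} is the Bayes error with the SNR multiplied by $1-\beta$. This loss matters only on a small set of SNRs.

\begin{corollary}
Under \textbf{(A1)}--\textbf{(A4)}, choose $\beta$ with $\beta\rho\le\epsilon^2$. Fix $\A$ and $t\in[0,T]$. For all $s\in(0,1]$ outside a set of Lebesgue measure at most $\epsilon$, the best scheme in $\mathcal L$ for the matrix $\sqrt s\A$ has error at most $M_{\sqrt s\A}(t)+2\epsilon$.
\end{corollary}
\begin{proof}
The function $g(s)=M_{\sqrt s\A}(t)$ is nonincreasing with values in $[0,\rho]$. Hence $\int_0^1[g((1-\beta)s)-g(s)]\,ds\le\beta\rho$, and Markov's inequality applies.
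\end{proof}

The theorem also shows that local information suffices on every interaction graph, including expanders.

\begin{corollary}
Join $i$ and $j$ when $Q_{ij}\ne0$. Under \textbf{(A1)}--\textbf{(A4)}, given $\epsilon$ and $\beta$, there is a radius $r$ independent of $m$, $n$ and $\A$ such that, for $t\in[0,T]$,
\[
\frac1n\sum_{i=1}^n\E\,\mathrm{Var}\big(x_i(t)\,\big|\,\widetilde x_j,\ \ba_j^T\y:\ \mathrm{dist}(i,j)\le r\big)\le M_{\sqrt{1-\beta}\,\A}(t)+\epsilon .
\]
\end{corollary}
\begin{proof}
Let $r$ be the greatest length of a scheme in $\mathcal L$. Entry $i$ of each output depends only on the displayed variables and on independent randomness.
\end{proof}

\begin{rem}
The SI cannot simply be dropped. A constant signal without SI is the static problem, where bounded-length first-order methods are suboptimal in the hard phase~\cite{BKMMZ,CMW}. Note also what is not claimed. The schemes are more elaborate than the AMP-SI recursion of~\cite{Ma}. Their length depends on $T$, and we obtain no explicit bound on it.
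\end{rem}

\section{Examples}\label{sec:ex}
\subsection{Signal models}
\textbf{Finite-state signals.} Let $S$ be a stationary Markov chain on a finite set. Given $H_0$, a jump occurs in $[0,h]$ with probability $O(h)$. Since $X$ is bounded, \textbf{(A3)} and \textbf{(A4)} hold. This covers on--off user activity and hidden Markov models of the support.

\textbf{Birth--death--drift signals.} Consider a continuous-time version of the model in~\cite{Ma}. An inactive entry equals zero and becomes active at rate $b$, with a fresh $\mathcal N(0,1)$ amplitude. An active entry follows an Ornstein--Uhlenbeck process with invariant law $\mathcal N(0,1)$ and becomes inactive at rate $d$. The stationary marginal is Bernoulli--Gaussian.

The activity changes in $[0,h]$ with probability at most $(b+d)h$, independently of the amplitudes. Otherwise $D_h$ is zero, or is conditionally Gaussian with mean $O(h|X(0)|)$ and variance $O(h)$. Therefore
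\[
|\E[D_h^p\mid H_0]|\le Ch(1+|X(0)|^p),\qquad p=1,2,4,
\]
which gives \textbf{(A3)}. Assumption \textbf{(A4)} holds because the marginal has Gaussian tails.

\textbf{Smooth fading.} If $\|D_h\|_4=O(h)$, then \textbf{(A3)} follows from Jensen's inequality. Thus both theorems apply to Lipschitz functions of mean-square differentiable stationary Gaussian processes, with no Markov property required.

\subsection{Measurement matrices}
The Toeplitz matrix of a pilot $(p_k)$ has norm at most $\sup_\theta|\sum_kp_ke^{\mathrm ik\theta}|$. Every pilot whose frequency response is bounded by $B$ therefore satisfies \textbf{(A1)}. For $m=O(n)$, the matrix products in a scheme then cost $O(n\log n)$ in total. Any set of rows of an orthogonal transform is also allowed, however it is chosen. A random matrix independent of the signal and noise is covered by conditioning on it, on the event $\|\A\|\le B$.

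\section{Proof of Theorem~\ref{thm:filter}}\label{sec:proof1}
Rescale time so that $T=1$, which multiplies $\A$ by $\sqrt T$. Subtract the known mean so that $\E X(0)=0$. Both reductions can be implemented within Definition~\ref{def:scheme}.

To prepare for Section~\ref{sec:proof2}, we allow a time-dependent SNR. Fix $\beta\in[0,1)$, let $\gamma(t)=1-\beta t$ on $[0,1]$, and let $\gamma(t)=0$ for $t>1$. In Sections~\ref{sec:proof1} and~\ref{sec:proof2}, the observation is
\begin{equation}\label{eq:gamma}
d\y(t)=\sqrt{\gamma(t)}\,\A\x(t)\,dt+d\w(t),
\end{equation}
and $\bar\x$ is the corresponding Bayes estimate. Theorem~\ref{thm:filter} concerns $\beta=0$.

We work with a countable family of \emph{rational} schemes, defined by the following restrictions.
\begin{itemize}
\item Each $\phi$ is a dyadic step function with rational values.
\item Each $\psi$ is the indicator of a set in a fixed countable algebra generating $\sigma(H_0)$.
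\item Each $\eta$ is built from rational affine maps, maxima and minima.
\item The random vectors, called \emph{seeds}, come from one fixed countable stock. For each $L$, it holds infinitely many independent vectors uniform on $\{1,\dots,L\}^n$.
\end{itemize}
A scheme is \emph{bounded} if its last instruction applies a bounded denoiser.

Step 1 isolates one entry. Step 2 passes to a scalar limit in which schemes attain a conditional mean. Steps 3 and 4 bound one mutual information from below and above, and Step 5 compares the bounds.

\subsection{Step 1: Cavity functions}
Let $\hat\ba_i=\ba_i/\alpha_i$, taking any unit vector if $\alpha_i=0$. The pseudo-data $z_i=\hat\ba_i^T\y$ satisfy
\begin{equation}\label{eq:pseudo}
dz_i=\sqrt\gamma\,(\alpha_ix_i+\nu_i)\,dt+dW_i,\qquad
\nu_i=\sum_{j\ne i}(\hat\ba_i^T\ba_j)x_j,\qquad W_i=\hat\ba_i^T\w .
\end{equation}
The \emph{cavity data} of entry $i$ consist of $\y-\hat\ba_iz_i$, the SI of all other entries, and the seeds. Projection orthogonal to $\hat\ba_i$ removes both $x_i$ and $W_i$. Hence the following three objects are independent: $S_i$; $W_i$; and the pair formed by $\nu_i$ and the cavity data.

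Fix a rational scheme $\f$. It reads $\y$ only through integrals against the space $\Phi_\f$ of step functions on some dyadic grid. It reads $\widetilde x_i$ only through a \emph{label} $\ell_i$, the cell containing $\widetilde x_i$ in some finite partition. We discard cells of probability zero and write $\f=\f(\y,\bl)$. By induction over the instructions, for fixed seeds,
\begin{equation}\label{eq:lip}
\Big\|\f\Big(\y+\int_0^\cdot\mathbf b\,dt,\bl'\Big)-\f(\y,\bl)\Big\|^2
\le C_\f\Big(\int_0^1\|\mathbf b\|^2dt+\#\{i:\ell_i'\ne\ell_i\}\Big),
\end{equation}
where $C_\f$ depends only on $\f$ and $B$.

For $p\in\Phi_\f$ and a label $\ell$, define the \emph{cavity function}
\[
c_i^\f(p,\ell)=f_i\Big(\y-\hat\ba_iz_i+\hat\ba_i\int_0^\cdot p\,dt,\ \bl^{\,i\leftarrow\ell}\Big),
\]
where $\bl^{\,i\leftarrow\ell}$ has its $i$th label replaced by $\ell$. This random function is determined by the cavity data, and is $\sqrt{C_\f}$-Lipschitz in $p$. Define $\Pi_\f z\in\Phi_\f$ by $\langle\Pi_\f z,\phi\rangle=\int\phi\,dz$ for all $\phi\in\Phi_\f$. Then
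\begin{equation}\label{eq:recover}
f_i=c_i^\f(\Pi_\f z_i,\ell_i).
\end{equation}

Evaluating all $n$ cavity functions directly would take $n$ runs of $\f$. The next lemma shows that a bounded number of runs gives a good approximation.

\begin{lemma}\label{lem:probe}
Let $\f$ be bounded and rational, let $\phi\in\Phi_\f$ have rational values, and let $\ell$ be a label. For every $\epsilon>0$ there is a rational scheme $\f'$ such that, for every $\A$ satisfying \textbf{(A1)},
\[
\frac1n\sum_{i=1}^nP\big(|f_i'-c_i^\f(\Pi_\f z_i+\alpha_i\phi,\ell)|>\epsilon\big)\le\epsilon .
\]
\end{lemma}
\begin{proof}
For $U\subseteq\{1,\dots,n\}$, let $\mathcal T_U$ add $\A\mathbf 1_U\int_0^\cdot\phi\,dt$ to $\y$ and replace the labels in $U$ by $\ell$. The quantity to be approximated is $f_i(\mathcal T_{\{i\}}(\y,\bl))$.

Use a new seed to color the entries independently with $L\ge2$ colors. For each color class $U$, run $\f$ on $\mathcal T_U(\y,\bl)$ with its original seeds. Let $f_i'$ be entry $i$ of the run for the color of $i$. This is a rational scheme. An input $\A^T\int\phi'd\y$ changes by $\langle\phi,\phi'\rangle\Q\mathbf 1_U$, while the color indicators, the label changes and the selection among bounded outputs can all be written with maxima and minima.

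Now let $U$ contain each index independently with probability $1/L$. For deterministic data put
\[
q_i(\y,\bl)=P\big(|f_i(\mathcal T_{U\setminus\{i\}}(\y,\bl))-f_i(\y,\bl)|>\epsilon\big),
\]
the probability being over $U$ and the seeds. The $i$th probability in the lemma equals $\E q_i(\mathcal T_{\{i\}}(\y,\bl))$. The event $i\notin U$ is independent of $U\setminus\{i\}$, so \eqref{eq:lip} gives, for all data,
\begin{equation}\label{eq:avg}
\Big(1-\frac1L\Big)\epsilon^2\sum_iq_i(\y,\bl)
\le\E\|\f(\mathcal T_U(\y,\bl))-\f(\y,\bl)\|^2
\le C_\f(B^2\|\phi\|^2+1)\frac nL .
\end{equation}

It remains to account for $\mathcal T_{\{i\}}$. Replace $S_i$ by an independent copy conditioned to have label $\ell$, with signal $x_i'$, and call the resulting data $(\y',\bl')$. Their law is that of $(\y,\bl)$ given $\ell_i=\ell$. Moreover,
\[
\mathcal T_{\{i\}}(\y,\bl)=\Big(\y'+\ba_i\int_0^\cdot b\,dt,\ \bl'\Big),\qquad b=\phi+\sqrt\gamma\,(x_i-x_i').
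\]
Condition on all the state processes. The Cameron--Martin density of this shift has second moment at most $e^{B^2\|b\|^2}$. By Cauchy--Schwarz, for every $r>0$,
\[
\E q_i(\mathcal T_{\{i\}}(\y,\bl))\le P(\|b\|>r)+e^{B^2r^2/2}\Big(\frac{\E q_i(\y,\bl)}{P(\ell_i=\ell)}\Big)^{1/2}.
\]
The law of $b$ does not depend on $i$ or $\A$. Average over $i$ and use Jensen's inequality and \eqref{eq:avg}. Choosing first $r$ and then $L$ large completes the proof.
\end{proof}

\subsection{Step 2: A scalar limit}
Take any sequence of matrices $\A_N$ satisfying \textbf{(A1)}, of any sizes. Let $\iota$ be an independent, uniformly chosen column index. For use in Section~\ref{sec:proof2}, let $\mu_i$ be the conditional law of $\nu_i|_{[0,1]}\in L^2[0,1]$ given the cavity data. We claim that, along a subsequence,
\begin{equation}\label{eq:limit}
\big(S_\iota,W_\iota,\alpha_\iota,\nu_\iota,\mu_\iota,(c_\iota^\f)_\f\big)
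\ \Longrightarrow\ \big(S,W,\alpha,\nu,\mu,(c^\f)_\f\big),
\end{equation}
where $\f$ ranges over the rational schemes.

The first two laws are fixed, and $\alpha_\iota\le B$. Since the entries are centered and independent, and $\|\A^T\hat\ba_i\|\le B$,
\[
\E\nu_i(t)^2\le B^2\rho,\qquad \E(\nu_i(t)-\nu_i(s))^2\le B^2\E(X(t)-X(s))^2=O(|t-s|).
\]
Thus $\nu_\iota$ is approximated in mean square, uniformly in $N$, by its samples on a grid. A subsequence converges both in $L^2[-1,1]$ and in finite-dimensional distributions to a mean-square continuous process. The random measures $\mu_\iota$ are tight because their means are tight. Finally, $\E f_\iota^2$ and $\E\|\Pi_\f z_\iota\|^2$ are bounded. By \eqref{eq:lip}, \eqref{eq:recover} and the Arzel\`a--Ascoli theorem, $c_\iota^\f$ is tight for locally uniform convergence. A diagonal argument gives \eqref{eq:limit}.

Because the law of $S_\iota$ is fixed, Lusin's theorem lets us append any countable family of measurable functions of $S_\iota$ to \eqref{eq:limit}. Independence passes to the limit, so $S$, $W$ and $(\alpha,\nu,\mu,(c^\f)_\f)$ are independent. Define
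\begin{gather*}
\tau=\sqrt\gamma\,(\alpha X+\nu),\qquad dZ=\tau\,dt+dW,\qquad G(t)=\alpha(\alpha X(t)+\nu(t)),\\
\cC=\sigma(\alpha,(c^\f)_\f),\qquad \cG=\sigma(H_0,Z)\vee\cC,\qquad \widehat X(t)=\E[X(t)\mid\cG].
\end{gather*}
Then $(\Q\x(t))_\iota$ converges to $G(t)$, jointly with \eqref{eq:limit}. By \eqref{eq:recover}, each $f_\iota$ converges jointly to a $\cG$-measurable variable $F^\f$, which is in $L^2$ by Fatou's lemma.

We may view $\widehat X$ as a conditional denoiser with two kinds of SI: the past $H_0$ of the signal, and the information $\cC$ about the interference $\nu$. Schemes can implement it.

\begin{lemma}\label{lem:attain}
For each $t\in[-1,1]$ there are bounded rational schemes $\hat\x^k(t)$ such that $F^{\hat\x^k(t)}\to\widehat X(t)$ in $L^2$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the completed $\sigma$-field generated by all $F^\f$. The inputs of Definition~\ref{def:scheme} show that $\alpha$, $H_0$ and $\alpha Z$ are $\mathcal H$-measurable. By Lemma~\ref{lem:probe} and the portmanteau theorem, so is $c^\f(\Pi_\f Z+\alpha\phi,\ell)$ for bounded $\f$ and rational $\phi$. Clipping the output extends this to every rational $\f$.

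On $\{\alpha>0\}$, the points $\Pi_\f Z+\alpha\phi$ are $\mathcal H$-measurable and dense in $\Phi_\f$. The values there determine the continuous function $c^\f$. Hence $\mathcal H$ and $\cG$ agree on this event, up to null sets. On $\{\alpha=0\}$, independence gives $\widehat X(t)=\E[X(t)\mid H_0]$. So $\widehat X(t)$ is $\mathcal H$-measurable.

By martingale convergence, $\widehat X(t)$ is an $L^2$ limit of functions of finitely many $F^\f$. Bounded rational denoisers are dense in $L^2$ of every probability measure on a Euclidean space, which proves the claim.
\end{proof}

We next pass second moments to the limit. Suppose $(u_\iota,v_\iota)\Rightarrow(U,V)$, the moments $\E u_\iota^2$ are bounded, and $v_\iota^2$ is uniformly integrable. Then $u_\iota v_\iota$ is uniformly integrable, so
\begin{equation}\label{eq:moments}
\tfrac1n\E\langle\bu,\bv\rangle\to\E[UV].
\end{equation}
The condition on $\bv$ holds for linear combinations of signal values and bounded schemes.

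Put $\be^k(t)=\x(t)-\hat\x^k(t)$. For vectors that may depend on $k$, write
\[
\br{\bu,\bv}=\lim_{k\to\infty}\lim_{N\to\infty}\tfrac1n\E\langle\A\bu^k,\A\bv^k\rangle .
\]
By \eqref{eq:moments}, for $s,t\in[-1,1]$,
\begin{equation}\label{eq:brackets}
\br{\x(t),\x(s)}=\E[\alpha^2]\,\E[X(t)X(s)],\qquad
\br{\x(t),\be(s)}=\E\big[G(t)(X(s)-\widehat X(s))\big].
\end{equation}
The vector $\Q\hat\x^k(t)$ is itself a scheme. Its limit is $\cG$-measurable, with $L^2$ norm at most $B^2\|F^{\hat\x^k(t)}\|_2$. Consequently,
\begin{equation}\label{eq:orth}
\br{\hat\x(t),\be(s)}=\lim_k\E\Big[F^{\Q\hat\x^k(t)}\big(\widehat X(s)-F^{\hat\x^k(s)}\big)\Big]=0 .
\end{equation}
By bilinearity, all brackets among $\x$, $\hat\x$ and $\be$ exist. The limiting error of the schemes is
\[
R(t):=\br{\be(t),\be(t)}=\E\big[G(t)(X(t)-\widehat X(t))\big].
\]
It is continuous in $t$ and vanishes for $t\le0$.

The Bayes errors $\frac1n\E\|\A_N(\x(t)-\bar\x(t))\|^2$ are uniformly bounded and equicontinuous in $t$. Along a further subsequence they converge uniformly on $[0,2]$ to a function $J$. No scheme beats the Bayes estimate, so
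\begin{equation}\label{eq:easy}
R(t)\ge J(t),\qquad 0\le t\le1 .
\end{equation}

\subsection{Step 3: A lower bound on information}
We use two lemmas, both proved in Appendix~\ref{app}. The first is a second-order relative of the Wasserstein continuity of entropy~\cite{PW}.

\begin{lemma}\label{lem:entropy}
Let $\tau,\tau'$ be square-integrable random elements of $L^2[0,1]$. Let $\cS$ be a $\sigma$-field, and let $W$ be a Brownian motion independent of $(\tau,\tau',\cS)$. Put $dZ=\tau\,dt+dW$, $dZ'=\tau'dt+dW$ and $\hat\tau=\E[\tau\mid\cS,Z]$. Then
\[
I(\tau;Z\mid\cS)-I(\tau';Z'\mid\cS)\ge\E\langle\tau-\hat\tau,\tau-\tau'\rangle-\tfrac12\E\|\tau-\tau'\|^2 .
\]
\end{lemma}

The second says that the scalar smoother has no quadratic variation, even if the signal does.

\begin{lemma}\label{lem:qv}
Let $dV=BX\,dt+dW$ on $[0,1]$ and $\kappa(t,h)=\|\E[X(t)-X(t-h)\mid H_0,V]\|_2^2$. Under \textbf{(A2)}--\textbf{(A3)}, $\int_0^1\kappa(t,h)\,dt=o(h)$.
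\end{lemma}

Fix $h\in(0,1)$. Write $\Delta u(t)=u(t)-u(t-h)$ and $\gamma_h(t)=\gamma(t+h)$. In the scalar limit, consider
\[
\Lambda_h=I(H_h;Z\mid H_0,\cC)=I(\tau;Z\mid H_0,\cC)-I(\tau;Z\mid H_h,\cC).
\]
The second equality is the chain rule, since $Z$ depends on $(S,\nu,\cC)$ only through $\tau$.

The process $S$ is stationary and independent of $(\nu,\cC,W)$. We may therefore shift this one process in time while leaving its interference in place. This gives
\[
I(\tau;Z\mid H_h,\cC)=I(\tau';Z'\mid H_0,\cC),\qquad \tau'(t)=\sqrt{\gamma(t)}\,(\alpha X(t-h)+\nu(t)).
\]
Apply Lemma~\ref{lem:entropy}, with $\tau-\tau'=\sqrt\gamma\,\alpha\Delta X$. Conditional expectation given $\cG$ is self-adjoint, and $\alpha\tau=\sqrt\gamma\,G$. Hence
\[
\E\langle\tau-\hat\tau,\tau-\tau'\rangle=\int_0^1\gamma\,\E\big[G\,(\Delta X-\Delta\widehat X)\big]dt .
\]
Using \eqref{eq:brackets}, we obtain
\begin{equation}\label{eq:low1}
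\Lambda_h\ge\int_0^1\gamma(t)\Big(\br{\x(t),\Delta\be(t)}-\tfrac12\br{\Delta\x(t),\Delta\x(t)}\Big)dt .
\end{equation}
Substitute $\x=\hat\x+\be$ and use \eqref{eq:orth}. The expression in parentheses becomes
\begin{equation}\label{eq:tele}
\br{\be,\Delta\be}-\tfrac12\br{\Delta\be,\Delta\be}-\tfrac12\br{\Delta\hat\x,\Delta\hat\x}
=\tfrac12\big(R(t)-R(t-h)\big)-\tfrac12\br{\Delta\hat\x,\Delta\hat\x}.
\end{equation}
This identity uses the fact that the same symmetric matrix $\Q$ acts at times $t$ and $t-h$.

To bound the last term, reveal all state processes other than $S_i$. What remains about entry $i$ is its past and a scalar Gaussian observation with gain $\alpha_i\sqrt\gamma\le B$. That observation is a degraded version of $V$. Jensen's inequality gives $\E\|\Delta\bar\x(t)\|^2\le n\kappa(t,h)$. Since $\Delta\hat\x^k$ is a function of the data and seeds,
\[
\tfrac1n\E\langle\A\Delta\x,\A\Delta\hat\x^k\rangle=\tfrac1n\E\langle\A\Delta\bar\x,\A\Delta\hat\x^k\rangle
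\le B\sqrt{\kappa(t,h)}\,\Big(\tfrac1n\E\|\A\Delta\hat\x^k\|^2\Big)^{1/2}.
\]
By \eqref{eq:orth}, the left side tends to $\br{\Delta\hat\x,\Delta\hat\x}$, which is therefore at most $B^2\kappa(t,h)$. Combine this with \eqref{eq:low1}, \eqref{eq:tele} and Lemma~\ref{lem:qv}. Since $R=0$ before time $0$ and $\gamma=0$ after time $1$, a change of variable yields
\begin{equation}\label{eq:lower}
\Lambda_h\ge\frac12\int_0^1(\gamma-\gamma_h)(t)\,R(t)\,dt-o(h).
\end{equation}

\subsection{Step 4: An upper bound on information}
We first compare $\Lambda_h$ with the original system. Let $O_i=(z_i,\alpha_i,(c_i^\f)_\f)$, and let $O$ be the limit of $O_\iota$. Since $\cC$ is independent of $S$, we have $\Lambda_h=I(H_h;O\mid H_0)$. This is the relative entropy between the law of $(H_h,O)$ and the law obtained by resampling $H_h$ given $H_0$. Both are weak limits of their finite counterparts, because the resampling kernel is a fixed measurable function of $S$. Lower semicontinuity of relative entropy gives
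\[
\Lambda_h\le\liminf_NI(H_{h,\iota};O_\iota\mid H_{0,\iota}).
\]
The index $\iota$ is independent of $S_\iota$, and $O_i$ is a function of the data and seeds. The histories $H_{h,i}$ are independent given $\bH_0$. Data processing and the chain rule therefore give
\begin{equation}\label{eq:super}
I(H_{h,\iota};O_\iota\mid H_{0,\iota})\le\frac1n\sum_{i=1}^nI(H_{h,i};\y\mid\bH_0)\le\frac1nI(\bH_h;\y\mid\bH_0).
\end{equation}

For a nonnegative profile $g$ on $[0,1]$, let $\y^g$ be the observation \eqref{eq:gamma} with $g$ in place of $\gamma$. Put $\mathcal I(g)=I(\mathbf S;\y^g\mid\bH_0)$, where $\mathbf S=(S_1,\dots,S_n)$. Given $\bH_h$, the record on $[0,h]$ reveals only independent noise. By stationarity, $I(\mathbf S;\y\mid\bH_h)=\mathcal I(\gamma_h)$. Hence
\[
I(\bH_h;\y\mid\bH_0)=\mathcal I(\gamma)-\mathcal I(\gamma_h).
\]
As $\gamma_h\le\gamma$, observing $\y^\gamma$ is equivalent to observing $\y^{\gamma_h}$ and $\y^{\gamma-\gamma_h}$ with independent noises. The information added by the second is at most its expected relative entropy with respect to Brownian motion carrying the conditional mean drift. By the Cameron--Martin formula,
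\[
\mathcal I(\gamma)-\mathcal I(\gamma_h)\le\frac12\int_0^1(\gamma-\gamma_h)(t)\,\E\big\|\A\big(\x(t)-\E[\x(t)\mid\bH_0,\y^{\gamma_h}]\big)\big\|^2dt .
\]
By stationarity again, the expectation is the Bayes error for $\A\x(t+h)$ given $(\bH_h,\y^\gamma)$. Replacing $\bH_h$ by $\bH_0$ can only increase that error. Together with \eqref{eq:super}, this proves
\begin{equation}\label{eq:upper}
\Lambda_h\le\frac12\int_0^1(\gamma-\gamma_h)(t)\,J(t+h)\,dt .
\end{equation}

\subsection{Step 5: Comparison}
As $h\downarrow0$, the measure $h^{-1}(\gamma-\gamma_h)\,dt$ on $[0,1]$ converges weakly to $\beta\,dt+(1-\beta)\delta_1$. Both $R$ and $J$ are continuous, so \eqref{eq:lower} and \eqref{eq:upper} imply
\[
\beta\int_0^1(R-J)\,dt+(1-\beta)\big(R(1)-J(1)\big)\le0 .
\]
In view of \eqref{eq:easy},
\begin{equation}\label{eq:equal}
R(1)=J(1),\qquad\text{and}\qquad R=J\ \text{ on }[0,1]\ \text{ if }\beta>0 .
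\end{equation}

Take $\beta=0$ and enumerate the rational schemes. If Theorem~\ref{thm:filter} failed for some $\epsilon$, then for each $N$ there would be a matrix $\A_N$ on which the first $N$ schemes all have excess risk above $\epsilon$. Apply Steps 2--4 to this sequence. Each fixed scheme $\hat\x^k(1)$ has limiting risk at least $J(1)+\epsilon$. Thus $R(1)\ge J(1)+\epsilon$, contradicting \eqref{eq:equal}. \qed

\section{Proof of Theorem~\ref{thm:signal}}\label{sec:proof2}
Let $\beta>0$ and retain the limit constructed above. We know that schemes estimate $\A\x(t)$ optimally throughout the window. We show that this forces $\cC$ to contain everything the cavity data say about the interference. The following lemma is used.

\begin{lemma}\label{lem:score}
Consider $dZ=\tau\,dt+dW$ under two square-integrable priors for $\tau\in L^2[0,1]$, with $W$ independent of $\tau$. Both laws of $Z$ are equivalent to Wiener measure. If the two posterior means of $\tau$ agree almost everywhere, then the two laws of $Z$ agree.
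\end{lemma}
\begin{proof}
Use coordinates $z_k$ and $\tau_k$ in an orthonormal basis. Under a prior $\pi$, the density of $Z$ with respect to the standard product Gaussian measure is
\[
p(z)=\int\exp\Big(\sum_k\tau_kz_k-\tfrac12\|\tau\|^2\Big)\pi(d\tau)>0 .
\]
For almost every value of the other coordinates, $p$ is a two-sided Laplace transform in $z_k$ that is finite almost everywhere. It is therefore finite and smooth for all $z_k$, and $\partial_k\log p$ is the posterior mean of $\tau_k$. So the ratio of the two densities does not depend on any one coordinate, up to null sets. It is constant by Kolmogorov's zero--one law, and the constant is $1$.
\end{proof}

Put $\cC^*=\cC\vee\sigma(\mu)$ and $\cG^*=\cG\vee\sigma(\mu)$. At finite $N$, the measure $\mu_\iota$ is the conditional law of $\nu_\iota|_{[0,1]}$ given $(\alpha_\iota,\mu_\iota,(c^\f_\iota)_\f)$. Testing against bounded continuous functions shows that $\mu$ is the conditional law of $\nu|_{[0,1]}$ given $\cC^*$.

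\subsection{Step 1: The Bayes error in the limit}
Fix $t\in[0,1]$. Let $\Psi(a,\pi)$ be the Bayes error for $X(t)$ given $(H_0,Z)$ when $\alpha=a$ and the independent interference has law $\pi$. Conditioning on the cavity data in \eqref{eq:pseudo} gives
\[
\tfrac1n\E\|\x(t)-\bar\x(t)\|^2=\E\Psi(\alpha_\iota,\mu_\iota).
\]
The function $\Psi$ is bounded by $\rho$, and it is continuous. Indeed, if $(a_j,\pi_j)\to(a,\pi)$, the interferences can be coupled to converge almost surely in $L^2[0,1]$. The joint laws of $(S,Z)$ then converge in total variation. This gives convergence of the Bayes error for each bounded truncation of $X(t)$. Truncation changes the square root of that error by at most the $L^2$ norm of the discarded part, uniformly in $j$. It follows that
\begin{equation}\label{eq:bayeslimit}
\lim_N\tfrac1n\E\|\x(t)-\bar\x(t)\|^2=\E\Psi(\alpha,\mu)=\E\big(X(t)-\E[X(t)\mid\cG^*]\big)^2 .
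\end{equation}

\subsection{Step 2: Recovering the law of the interference}
Let $\zeta$ be a bounded continuous function of finitely many labels and of $(Z,\alpha,\mu,(c^\f)_\f)$. Its finite-dimensional counterpart $\boldsymbol\zeta=(\zeta_i)_i$ is a function of the data and seeds. For $s\in[0,1]$, therefore,
\[
\tfrac1n\big|\E\langle\Q(\x(s)-\hat\x^k(s)),\boldsymbol\zeta\rangle\big|
\le B\|\zeta\|_\infty\Big(\tfrac1n\E\|\A(\bar\x(s)-\hat\x^k(s))\|^2\Big)^{1/2}.
\]
As $N\to\infty$ and then $k\to\infty$, the quantity under the square root tends to $R(s)-J(s)$, which is zero by \eqref{eq:equal}. Thus $\E[G(s)\zeta]=\lim_k\E[F^{\Q\hat\x^k(s)}\zeta]$.

Such $\zeta$ are dense in $L^2(\cG^*)$, and the variables $F^{\Q\hat\x^k(s)}$ are bounded in $L^2(\cG)$. They converge weakly to $\E[G(s)\mid\cG^*]$, which must therefore be $\cG$-measurable. Since $\alpha\tau=\sqrt\gamma\,G$,
\[
\E[\tau\mid\cG^*]=\E[\tau\mid\cG]\qquad\text{on }\{\alpha>0\}.
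\]

Apply Lemma~\ref{lem:score} to the conditional laws of $\tau$ given $(H_0,\cC^*)$ and given $(H_0,\cC)$. On $\{\alpha>0\}$, the corresponding conditional laws of $Z$ agree. Averaging over the independent variable $H_0$ shows that $Z$ has the same law given $\cC^*$ as given $\cC$.

For a rational step function $\phi$ and $\theta\in\R$, independence gives
\[
\E\big[e^{\mathrm i\theta\int\phi\,dZ}\mid\cC^*\big]
=\chi(\alpha\theta)\,e^{-\theta^2\|\phi\|^2/2}\,\E\big[e^{\mathrm i\theta\langle\sqrt\gamma\phi,\nu\rangle}\mid\cC^*\big],
\qquad \chi(u)=\E e^{\mathrm iu\langle\sqrt\gamma\phi,X\rangle}.
\]
The same formula holds for $\cC$. By \textbf{(A4)} and Jensen's inequality, $\langle\sqrt\gamma\phi,X\rangle$ has an exponential moment. Hence $\chi$ is analytic in a strip and its real zeros are isolated. We may cancel it, and then use continuity in $\theta$. The two conditional laws of $\langle\sqrt\gamma\phi,\nu\rangle$ therefore agree.

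The functions $\sqrt\gamma\phi$ form a countable dense subset of $L^2[0,1]$. So $\mu$ is the conditional law of $\nu|_{[0,1]}$ given $\cC$ on $\{\alpha>0\}$, and $\cG^*$ agrees with $\cG$ there. On $\{\alpha=0\}$, both conditional means of $X(t)$ equal $\E[X(t)\mid H_0]$. In either case,
\begin{equation}\label{eq:same}
\E[X(t)\mid\cG^*]=\widehat X(t).
\end{equation}

\subsection{Step 3: The finite list}
By \eqref{eq:bayeslimit}, \eqref{eq:same} and Lemma~\ref{lem:attain},
\[
\lim_k\lim_N\tfrac1n\E\|\x(t)-\hat\x^k(t)\|^2=\lim_N\tfrac1n\E\|\x(t)-\bar\x(t)\|^2 .
\]
The enumeration argument at the end of Section~\ref{sec:proof1} now gives a finite list that is $\epsilon$-optimal at time $t$ in model \eqref{eq:gamma}, for every $\A$. The square roots of the Bayes error and of the risk of a fixed scheme change by at most $\|X(t)-X(s)\|_2$ when $t$ is replaced by $s$. A union of lists over a fine time grid, with a smaller $\epsilon$, thus serves all $t\in[0,1]$.

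Finally, from an observation $\y$ of model \eqref{eq:model} one can form $\sqrt\gamma\,d\y+\sqrt{1-\gamma}\,d\w'$, with $\w'$ an independent Brownian motion. This follows model \eqref{eq:gamma}. Any finite set of its matched filter outputs is a linear function of inputs (a) and (c) of Definition~\ref{def:scheme}. Since $\gamma\ge1-\beta$ on $[0,1]$, its Bayes error is at most $M_{\sqrt{1-\beta}\,\A}(t)$. This proves \eqref{eq:main2}. \qed

\section{Conclusion}
For i.i.d.\ stationary entries satisfying \textbf{(A3)}, a known past makes message passing nearly optimal over any fixed horizon, for every matrix of bounded norm. This holds for the current value of $\A\x$. With an exponential moment and an arbitrarily small loss in SNR, it holds for the whole signal.

Three questions remain open here: how the number of matrix products depends on the accuracy, whether it can be kept bounded per unit time as the horizon grows, and whether the SNR loss in Theorem~\ref{thm:signal} is necessary.

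\appendix
\section{Various Technical Results}\label{app}
\subsection{Proof of Lemma~\ref{lem:select}}
The denoisers are Lipschitz, and all inputs other than the matched filter outputs and the vectors $\A^T\boldsymbol\xi$ have bounded entries. Each loss is therefore at most
\[
C\Big(1+\frac{\|\x(t)\|^2}n+\frac1n\int_0^T\|\x(s)\|^2ds+\sum_j\frac{\|\A^T\boldsymbol\xi_j\|^2}n\Big),
\]
with finitely many standard Gaussian vectors $\boldsymbol\xi_j$ and a constant $C$ independent of $m$, $n$ and $\A$. The signal terms are averages of i.i.d.\ integrable variables. Each Gaussian term is at most $B^2/n$ times a chi-square variable with at most $n$ degrees of freedom. So the losses are uniformly integrable over all $m$, $n$ and $\A$.

Truncation and Chebyshev's inequality show that their empirical means converge in $L^1$, uniformly, as the number of trials grows. The expected excess risk of the selected scheme is at most twice the sum of these $L^1$ errors over the list. \qed

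\subsection{Proof of Lemma~\ref{lem:entropy}}
First let $Z=\tau+W$ and $Z'=\tau'+W$ in $\R^d$, and condition on $\cS$. Let $u=-\log p$, where $p$ is the density of $Z$. Differentiation gives
\[
\nabla u(z)=z-\E[\tau\mid Z=z],\qquad \nabla^2u(z)=\mathbf I-\mathrm{Cov}(\tau\mid Z=z)\preceq\mathbf I .
\]
Writing $\mathsf h$ for differential entropy, Gibbs' inequality and Taylor's theorem yield
\[
\mathsf h(Z')\le\E u(Z')\le\mathsf h(Z)-\E\langle Z-\hat\tau,\tau-\tau'\rangle+\tfrac12\E\|\tau-\tau'\|^2 .
\]
Now $\E\langle W,\tau-\tau'\rangle=0$ and $I(\tau;Z)=\mathsf h(Z)-\mathsf h(W)$, and likewise for $Z'$. Averaging over $\cS$ proves the finite-dimensional claim.

In general, apply it to the first $d$ coordinates in an orthonormal basis. As $d\to\infty$, the mutual informations increase to their full values, which are finite because the drifts have finite energy. The posterior means converge in $L^2$ by martingale convergence. \qed

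\subsection{Proof of Lemma~\ref{lem:qv}}
The times $t<h$ contribute at most $h\E D_h^2=O(h^2)$. For two paths, put
\[
\Gamma_h(X,X')=\frac1h\int_h^1\Delta X(t)\,\Delta X'(t)\,dt .
\]
Let $P_0$ be the law of two copies of $S$ that are conditionally independent given a common past $H_0$. Let $P_1$ be the law of two copies that are conditionally independent given $(H_0,V)$. Each posterior has a density with respect to the prior given $H_0$, so $P_1\ll P_0$. Also $h^{-1}\int_h^1\kappa(t,h)\,dt=\E_{P_1}\Gamma_h(X,X')$. We must show that this tends to zero.

The variable $\Gamma_h$ is the average over $\theta\in[0,h]$ of sums $\sum_jd_jd_j'$ with at most $1/h$ terms, where $d_j=X(\theta+jh)-X(\theta+(j-1)h)$ and $j\ge1$. Let $b_j$ and $v_j$ be the conditional means of $d_j$ and $d_j^2$ given $H_{\theta+(j-1)h}$. Under $P_0$, given both histories at that time, $d_jd_j'$ has mean $b_jb_j'$ and second moment $v_jv_j'$. Orthogonality of martingale differences, Cauchy--Schwarz and \textbf{(A3)} give
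\[
\E_{P_0}\Big|\sum_jd_jd_j'\Big|\le\sum_j\E b_j^2+\Big(\sum_j\E v_j^2\Big)^{1/2}=o(1),
\]
uniformly in $\theta$. So $\Gamma_h(X,X')\to0$ in probability under $P_0$, and hence under $P_1$. Similarly,
\[
\Big\|\sum_jd_j^2\Big\|_2\le\sum_j\|v_j\|_2+\Big(\sum_j\E d_j^4\Big)^{1/2}=O(1).
\]
Both marginals of $P_1$ are the law of $S$, and $2|\Gamma_h(X,X')|\le\Gamma_h(X,X)+\Gamma_h(X',X')$. Thus $\Gamma_h(X,X')$ is bounded in $L^2(P_1)$, and its expectation tends to zero. \qed

\begin{thebibliography}{99}
\bibitem{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol.~106, 2009.
\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
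\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.
\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{Proc. Conf. Learning Theory}, 2020.
\bibitem{Ma} A.~Ma, Y.~Zhou, C.~Rush, D.~Baron, and D.~Needell, ``An approximate message passing framework for side information,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{LRB} H.~Liu, C.~Rush, and D.~Baron, ``Rigorous state evolution analysis for approximate message passing with side information,'' arXiv:2003.11964, 2020.
\bibitem{ZS} J.~Ziniel and P.~Schniter, ``Dynamic compressive sensing of time-varying signals via approximate message passing,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{VZ} N.~Vaswani and J.~Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: A review,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
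\bibitem{VAMP} S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{LWF} M.~Lovig, T.~Wang, and Z.~Fan, ``On universality of non-separable approximate message passing algorithms,'' arXiv:2506.23010, 2025.
\bibitem{RvH} P.~Rebeschini and R.~van Handel, ``Can local particle filters beat the curse of dimensionality?'' \emph{Ann. Appl. Probab.}, vol.~25, 2015.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{KMSSZ} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~F. Sun, and L.~Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol.~2, 2012.
\bibitem{DJM} D.~L. Donoho, A.~Javanmard, and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
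\bibitem{YJNP} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{OW} M.~Opper and O.~Winther, ``Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling,'' \emph{Phys. Rev. E}, vol.~64, 2001.
\bibitem{MMB} C.~A. Metzler, A.~Maleki, and R.~G. Baraniuk, ``From denoising to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{MMU} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{BS} \'A.~Backhausz and B.~Szegedy, ``Action convergence of operators and graphs,'' \emph{Canad. J. Math.}, vol.~74, 2022.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
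\end{thebibliography}

\end{document}
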